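\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{Every Linear MSR Code with $d=n-1$ Can Be Upgraded in Place for Concurrent Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang \textit{et al.} proposed to treat the addition of storage nodes as a concurrent repair. Their upgrade keeps the MDS property, but need not keep optimal exact repair. This paper shows that both can be obtained, for a code that was not designed to grow. We consider minimum storage regenerating (MSR) codes in which all surviving nodes help. Every linear $(n,k)$ MSR code, with $r=n-k$ parities, can be extended node by node without end, at minimal bandwidth and with no change to stored data. Once the extended code has at least $trn/(k-1)$ parities, it repairs any $t\le k$ failures exactly at the cut-set bound. For a class of regular codes, which includes the Clay codes, $tr$ parities suffice. The proof is by existence, and new nodes combine a large number of stripes.

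Conversely, for $2\le t<r$ and $k\ge t+2$ we give a regular MSR code that needs $tr$ parities, even if the new nodes and the repair are nonlinear. Thus some bad failure patterns are removed by no repair scheme. We also characterize the linear MDS codes that have a linear MSR upgrade, and upgrade every linear minimum bandwidth code with $d=n-1$.
\end{abstract}

\section{Introduction}
A distributed storage system with an $(n,k)$ maximum distance separable (MDS) code survives the loss of $r=n-k$ nodes. Minimum storage regenerating (MSR) codes \cite{dimakis} also repair a failed node with the least possible traffic: each of the $n-1$ survivors sends a fraction $1/r$ of its data. Two further demands arise after such a code has been deployed. Several nodes may fail together, and the operator may want more redundancy.

The system CORE \cite{core} addresses the first demand. It keeps the stored data of a given MSR code and meets the cut-set bound for most sets of failed nodes. The other sets are called bad failure patterns. Zhang \textit{et al.} \cite{zhang} put both demands into one model, in which added nodes are treated as failed nodes of a longer code. They argue that concurrent codes can be obtained from existing single-failure codes, and that bad patterns do not exist. Their general argument is functional: the generated nodes only have to keep the MDS property. It does not show that a given code repairs several nodes exactly, nor that the longer code is again MSR.

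This paper answers these questions for exact repair. We are given an arbitrary linear MSR code, and we may only append nodes to it.
\begin{enumerate}
\item Nodes can be appended without end, at minimal bandwidth, so that any $t\le k$ failures are optimally repairable once there are at least $trn/(k-1)$ parities (Theorem~\ref{thm:main}). In particular, if $k>r^2+r$, every code in the sequence is MSR. For the regular codes defined in Section~\ref{sec:single}, $tr$ parities suffice.
\item For $2\le t<r$ and $k\ge t+2$, some regular code needs $tr$ parities (Theorem~\ref{thm:bad}). In this range the worst-case threshold is therefore exactly $tr$ for regular codes. For all linear MSR codes it is $tr$ or $tr+1$ when $k>tr(r+1)$.
\item A linear MDS code has a linear MSR upgrade if and only if a nonzero part of each node is repairable at the cut-set ratio (Theorem~\ref{thm:char}).
\item Every linear minimum bandwidth regenerating (MBR) code with $d=n-1$ helpers grows into one with $d=n$, while the old nodes only discard information (Theorem~\ref{thm:mbr}).
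\end{enumerate}
In all the constructions a new node mixes many stripes of the old code. We do not try to keep their number small.

Section~\ref{sec:pre} gives the model and related work. Section~\ref{sec:up} proves the upgrade theorem. Section~\ref{sec:lim} contains the converse and the two further results, and Section~\ref{sec:con} concludes. Table~\ref{tab} lists the notation.

\begin{table}[ht]
\caption{Main notation}\label{tab}
\centering
\begin{tabular}{ll}
\hline
\textbf{Notation} & \textbf{Meaning}\\
\hline
$B$, $\alpha$ & File size and node size.\\
$r$, $\rho$ & Number of parities before and after an upgrade.\\
$T$, $t$ & A failure pattern and its size.\\
$V$, $W_j$ & Linear forms in the file, and those held by node $j$.\\
$\C^m$ & The code $\C$ applied to $m$ stripes.\\
$\mathbf{1}_T$, $e_a$ & Indicator vectors of $T$ and of $\{a\}$.\\
\hline
\end{tabular}
\end{table}

\section{Preliminary Background and Related Work}\label{sec:pre}

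\subsection{Regenerating Codes for Single Failure}\label{sec:single}
Throughout, $\F$ is a finite field, $2\le k<n$ and $[n]=\{1,\dots,n\}$. A linear code $\C$ is given by the $B$-dimensional space $V$ of linear forms in the file, and by the $\alpha$-dimensional subspaces $W_j$ of forms that node $j$ can evaluate. Put $W_A=\sum_{j\in A}W_j$. The code is MDS if $V$ is the direct sum of any $k$ of the $W_j$. On $m$ stripes we obtain the code $\C^m$ with subspaces $W_j^m\subset V^m$.

In this paper, a \emph{linear MSR code} is a linear MDS code with subspaces $S_{j,a}\subset W_j$ of dimension $\alpha/r$ such that $W_a\subset\sum_{j\ne a}S_{j,a}$ for every node $a$. Such a repair must align its interference \cite{shahIA}. We use this known fact in the following form.

\begin{lemma}\label{lem:align}
In a linear MDS code, let $S_j\subset W_j$, $j\neq a$, have dimension $b$, and let $\dim(W_a\cap\sum_jS_j)\ge rb$. Then for every set $D$ of $k-1$ nodes other than $a$,
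\[
W_a+\sum_{j\ne a}S_j=W_a\oplus\bigoplus_{j\in D}S_j .
\]
\end{lemma}
\begin{proof}
The left side contains the right side and has dimension at most $\alpha+(n-1)b-rb=\alpha+(k-1)b$.
\end{proof}

A linear MDS code can also be described by parity checks. Take a space $X$ of dimension $\alpha$ and maps $\pi_j:X^r\to X$, any $r$ of which are jointly bijective. Put
\begin{equation}\label{eq:pc}
V=X^n/\{(\pi_1y,\dots,\pi_ny):y\in X^r\},
\end{equation}
and let $W_j$ be the image of the $j$-th summand. We call the code \emph{regular} if it has such a description with subspaces $X_a\subset X$, $a\in[n]$, for which
\begin{equation}\label{eq:reg}
\pi_j(X_a^r)\subset X_a\ \ (j\ne a),\qquad \pi_a:X_a^r\xrightarrow{\ \sim\ }X .
\end{equation}
A regular code is MSR, since the checks $y\in X_a^r$ repair node $a$. Examples are the single parity code, Construction~1 of Ye and Barg \cite{yebarg}, and the Clay codes with $d=n-1$ \cite{clay}.

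\subsection{Concurrent Repair Mechanism}
When a set $T$ of $t\le\min(k,r)$ nodes of an MDS code fails, a daemon that restores them from the $n-t$ survivors must download
\begin{equation}\label{eq:cut}
\gamma\ \ge\ (n-t)\,\frac{t\alpha}{r}
\end{equation}
symbols \cite{cadambe,core,zhang}. We call a pattern of size $t\le r$ \emph{good} if it can be restored exactly from $t\alpha/r$ symbols of each survivor. Only $t\le k$ is of interest, because for larger $t$ it is optimal to download the file. In \cite{core} the words good and bad refer to one particular procedure, whereas we allow any procedure.

Optimal concurrent repair is known for zigzag codes with systematic failures \cite{wtb,rkv}, for the codes of \cite{yebarg}, and for suitably chosen product-matrix and interference alignment codes \cite{zw1}. The general framework of Zorgui and Wang \cite{zw1} needs extra conditions on the single-failure repair functions.

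\subsection{Storage Upgrade}
An \emph{upgrade} of $\C$ to $\rho\ge r$ parities is a $(k+\rho,k)$ MDS code whose first $n$ nodes are those of $\C^m$, for some $m$. No stored symbol is changed.

Product-matrix and cascade codes accept new nodes \cite{pm,cascade}, but their number of helpers stays fixed, so the repair traffic does not fall. The closest earlier result is the universal construction of Ye and Barg \cite{yebarg}, which is optimal for all numbers of failures and helpers. Its nodes can be deployed gradually, provided that this particular code and its final length are chosen at the start. Zorgui and Wang \cite{zw2} extend one layered code at an interior point of the tradeoff, adding data to the old nodes. Convertible codes \cite{mr}, including the MSR-to-MSR merging of Yang \textit{et al.} \cite{yang}, design the initial and final codes together. The transformation of Li, Tang and Tian \cite{ltt} gives optimal repair to a general MDS code, but rewrites stored nodes. We know of no earlier result that extends an arbitrary given MSR code.

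\section{Upgrading an Arbitrary MSR Code}\label{sec:up}

\begin{theorem}\label{thm:main}
Let $\C$ be a linear $(n,k)$ MSR code over $\F$. Put $p=1$ if $\C$ is regular, and $p=(k-1)/n$ otherwise. There are linear codes $\C_r=\C,\C_{r+1},\C_{r+2},\dots$ over $\F$, each an upgrade of the previous one by one node, with the following property. In $\C_\rho$, every pattern of $t_0$ original nodes and $t_1$ added nodes is good, with linear repair, whenever
\begin{equation}\label{eq:main}
\frac{r}{p}\,t_0+t_1\le\rho .
\end{equation}
In particular:
\begin{enumerate}
\item any $s$ consecutive new nodes can be generated from the $k+\rho$ nodes before them, each sending a fraction $s/(\rho+s)$ of its data, which is minimal for $s\le k$;
\item all patterns of size at most $t$ are good when $\rho\ge tr/p$.
\end{enumerate}
\end{theorem}

A new node has two tasks. It must be computable from a small part of each old node, and it must help every old node without adding interference. We first describe a structure that permits both and that passes to the longer code. Then we find this structure in every linear MSR code.

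\subsection{Frames and Profiles}
Let $\C$ be a linear MDS code with $r$ parities. Take a space $X$, isomorphisms $\theta_j:X\to W_j$, and a finite list of \emph{schemes} $(T,Y)$, where $T\subset[n]$ and $Y$ is a subspace of $X$. In such a scheme each node $j\notin T$ sends $\theta_jY$. The maps $\theta_j$ act coordinatewise on powers of $X$.

A linear map $X^u\to X^v$ is \emph{$a$-admissible} if it maps $Y^u$ into $Y^v$ for every listed scheme with $a\notin T$. Sums, direct sums and compositions of $a$-admissible maps are $a$-admissible. So is every map that only selects and rearranges copies of $X$.

Let $x\in[0,1]^n$ be a rational vector with support exactly $T$. The scheme $(T,Y)$ has \emph{profile} $x$ if, for some $m$, there are $a$-admissible maps
\[
\Phi_a:X^m\to X^{mx_a/r},\qquad \Psi_a:X^{m(1-x_a)}\to X^m
\]
for $a\in T$, with integer exponents, such that
\begin{itemize}
\item[(P1)] $y\mapsto(\Phi_ay)_{a\in T}$ is a bijection from $Y^m$ onto $\bigoplus_{a\in T}X^{mx_a/r}$;
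\item[(P2)] $W_T^m\subset\sum_{j\notin T}\theta_jY^m+\sum_{a\in T}\theta_a\im\Psi_a$.
\end{itemize}
Informally, the scheme recovers a fraction $x_a$ of node $a$, and $\Psi_a$ describes the missing part. By taking direct sums, $m$ can be replaced by any multiple.

We call these data a \emph{frame} if every listed scheme has a profile. We always list $(\emptyset,0)$, which has profile $0$. If $\mathbf{1}_T$ is a profile, then (P1) gives $\dim Y=|T|\alpha/r$, and (P2) shows that $T$ is good.

\begin{lemma}\label{lem:mix}
Let $x,x'$ be profiles of a frame of $\C$, and let $\lambda\in(0,1)$ be rational. Then some $\C^l$ has a frame with all the old profiles and the profile $\lambda x+(1-\lambda)x'$.
\end{lemma}
\begin{proof}
Let $\lambda=u/l$, and let the two schemes be $(T,Y)$ and $(T',Y')$. Replace $X$ and all listed subspaces by their $l$-th powers, and add the scheme $(T\cup T',\,Y^u\oplus (Y')^{l-u})$.

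For an old scheme, apply its maps to each of the $l$ stripes separately. They remain admissible, since an $a$-admissible map with $a\notin T\cup T'$ preserves both $Y$ and $Y'$.

Conditions (P1) and (P2) for $Y$ remain true with $T\cup T'$ in place of $T$, if we take $\Phi_a=0$ and $\Psi_a=\mathrm{id}$ at the additional nodes. The same holds for $Y'$. For a sufficiently divisible common $m$, take the direct sum of $u$ copies of the maps for $Y$ and $l-u$ copies of those for $Y'$. These maps have the required sizes and satisfy (P1) and (P2) for the new scheme. They are admissible because the new scheme places no condition on a node of $T\cup T'$.
\end{proof}

\subsection{Upgrade $(n,k)$ to $(n+1,k)$}
\begin{lemma}\label{lem:add}
Let $\C$ have $r$ parities and a frame. Then $\C$ has a linear upgrade by one node with a frame such that, for every old profile $x$,
\begin{enumerate}
\item $(x,1)$ is a profile;
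\item $(\frac{r+1}{r}x,0)$ is a profile if all $x_a\le\frac{r}{r+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $q=r+1$ and $\nu=n+1$. Choose one $m$ for all schemes. Let $Z=X^m$ and $X'=Z_0\oplus\dots\oplus Z_r$, where each $Z_i$ is a copy of $Z$. For $0\le c\le m$, let $N(c)\subset X'$ consist of the last $c$ copies of $X$ in every $Z_i$.

We work in $\C^{mq}$. For each $j\in[n]$ we shall choose $j$-admissible maps $g_j:X'\to X'$ and $f_j:X'\to Z_0$, and set
\begin{equation}\label{eq:new}
\theta'_j=\theta_jg_j,\qquad \theta'_\nu=\sum_{j\in[n]}\theta'_jf_j,\qquad W_\nu=\theta'_\nu X' .
\end{equation}
Thus the new node is generated from the subspaces $\theta'_jZ_0$. For a scheme $(T,Y)$ with profile $x$, write
\[
h_a=\frac{mx_a}{r},\quad Y^0=Y^{mq},\quad M=\sum_{j\in[n]\setminus T}\theta_jY^0 .
\]

\emph{Step 1: choice of the maps.} We require the following.
\begin{itemize}
\item[(G1)] Every $g_j$ is invertible.
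\item[(G2)] For every set $A$ of $k-1$ old nodes, $\theta'_\nu$ induces a bijection from $X'$ onto $(V/W_A)^{mq}$.
\item[(G3)] For every scheme,
\[
W_T^{mq}\subset M+\sum_{a\in T}\theta'_aN(m-rh_a).
\]
\item[(G4)] For every scheme with all $qh_a\le m$,
\[
W_T^{mq}\subset M+\Big(\sum_{a\in T}\theta'_af_a\Big)Y^0+\sum_{a\in T}\theta'_aN(m-qh_a).
\]
\end{itemize}
The maps $g_j,f_j$ range over a vector space. Each requirement says that a matrix with polynomial entries has full rank. In (G3) and (G4), the space to be spanned is the fixed space $(W_T^{mq}+M)/M$. We show that each single requirement is met by some choice.

For (G1) take identities. For (G2), let $j_0,\dots,j_r$ be the old nodes outside $A$. Let $f_{j_i}$ copy $Z_i$ to $Z_0$ and kill the other summands, and let $g_{j_i}$ exchange $Z_0$ and $Z_i$. Modulo $W_A^{mq}$, the map $\theta'_\nu$ is then the direct sum of the $\theta_{j_i}$, which is bijective by the MDS property.

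For (G3), the space $N(m-rh_a)$ consists of $qm(1-x_a)$ copies of $X$. Let $g_a$ act on them as $q$ copies of $\Psi_a$ and vanish on the other copies. Then (P2) gives the inclusion.

For (G4), let $f_a$ apply $\Phi_a$ to each $Z_i$ and place the results in the first $qh_a$ copies of $X$ in $Z_0$. Call the sum of these copies $E_a$. By (P1), $(f_a)_{a\in T}$ maps $Y^0$ onto $\bigoplus_aE_a$. The right side of (G4) becomes
\[
M+\sum_{a\in T}\theta_ag_a\big(E_a\oplus N(m-qh_a)\big).
\]
The bracket consists of $qh_a+q(m-qh_a)=qm(1-x_a)$ copies of $X$. Again let $g_a$ act on them as $q$ copies of $\Psi_a$.

Each requirement therefore follows from the nonvanishing of a nonzero polynomial. As in the existence proofs for functional repair \cite{wu}, all of them can be met together over a large extension field of $\F$. An extension of scalars, viewed over $\F$, only multiplies the number of stripes, and frames remain frames. So we may assume (G1)--(G4). By (G2) the new code is MDS.

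\emph{Step 2: the new frame.} We use $X'$ and the maps $\theta'_j$. For each old scheme we list $(T\cup\{\nu\},Y^+)$, where
\[
Y^+=Y^0+Z_0=Z_0\oplus(Y^m)^r .
\]
We also list $(T,Y^0)$ if all $qh_a\le m$, that is, if all $x_a\le r/q$.

Consider a map between powers of $X'$. For an old node $a$, it is $a$-admissible in the new frame if it is so in the old frame and preserves $Z_0$. It is $\nu$-admissible if it only selects and rearranges copies of $X$, because only the subspaces $Y^0$ matter for $\nu$.

Identify $Z^c$ with $(X^c)^m$ in each of the $q$ summands. This gives a map $\Lambda_c:(X')^c\to(X')^m$ with image $N(c)^m$. It preserves $Z_0$, so it is admissible at every node. Note also that $\theta'_jY^0=\theta_jY^0$ for old nodes $j\notin T$, by (G1).

\emph{Step 3: the new node helps.} Consider $(T,Y^0)$ and $x'=qx/r$. Since $x'_a/q=x_a/r$, the maps $\Phi_a\otimes\mathrm{id}:(X')^m\to(X')^{h_a}$ have the required size. They preserve $Z_0$ and satisfy (P1).

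For old $j\notin T$, the map $g_jf_j$ preserves $Y^0$. Hence for $y\in Y^0$,
\[
\theta'_\nu y\equiv\sum_{a\in T}\theta'_af_ay \pmod M .
\]
So (G4) gives (P2) with the maps $\Lambda_{m-qh_a}$, and $m-qh_a=m(1-x'_a)$. The profile is $(x',0)$.

\emph{Step 4: the new node fails.} Consider $(T\cup\{\nu\},Y^+)$. By (G3), the space
\[
\sum_{j\in[n]\setminus T}\theta'_jY^++\sum_{a\in T}\theta'_aN(m-rh_a)
\]
contains $W_T^{mq}$. It then contains $\theta'_jZ_0$ for all $j\in[n]$, and so it contains $W_\nu$ by (\ref{eq:new}). This gives (P2) on $(X')^{mq}$, with $q$ copies of $\Lambda_{m-rh_a}$ at $a\in T$ and the zero map at $\nu$.

For (P1), let the map at $\nu$ be the projection of $(X')^{mq}$ onto $Z_0^{mq}\cong(X')^m$. Let the map at $a\in T$ kill $Z_0^{mq}$ and apply $\Phi_a$ to each of the other $rmq$ copies of $Z$. Its target is $X^{rmqh_a}\cong(X')^{mx_a}$. These maps are admissible and are jointly bijective on $(Y^+)^{mq}$. Their sizes are those of the profile $(x,1)$ in a code with $q$ parities.
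\end{proof}

For $x=\mathbf{1}_T$, Step 4 repairs $T$ first and the new node afterwards, with overlapping downloads. The same count appears in \cite[Sec.~VI]{yebarg}.

\subsection{Upgrade $(n,k)$ to $(n+s,k)$}
\begin{lemma}\label{lem:chain}
Let $\C$ be a linear MDS code and $0<p\le1$. Suppose that some $\C^l$ has a frame with profiles $pe_1,\dots,pe_n$. Then there is a sequence of upgrades as in Theorem~\ref{thm:main}, in which (\ref{eq:main}) implies that the pattern is good for every $\rho>r$.
\end{lemma}
\begin{proof}
Let $\mathcal{K}_i$ be the convex hull of the profiles at the stage with $i$ parities. It is a rational polytope. By Lemma~\ref{lem:mix}, add the finitely many vertices of $\mathcal{K}_i\cap[0,\frac{i}{i+1}]^{k+i}$ as profiles. Then apply Lemma~\ref{lem:add} to obtain $\C_{i+1}$ and its frame. By convexity, for every $x\in\mathcal{K}_i$,
\begin{align}
(x,1)&\in\mathcal{K}_{i+1},\label{eq:r1}\\
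(\tfrac{i+1}{i}x,0)&\in\mathcal{K}_{i+1}\quad\text{if all }x_a\le\tfrac{i}{i+1}.\label{eq:r2}
\end{align}

Fix $\rho$ and a pattern $T\subset[k+\rho]$ that satisfies (\ref{eq:main}). For $r\le i\le\rho$, put $T_i=T\cap[k+i]$ and $D_i=\rho-|T\setminus T_i|$. Then $D_i\ge i$. We claim that
\[
x^{(i)}:=\frac{i}{D_i}\mathbf{1}_{T_i}\in\mathcal{K}_i .
\]
For $i=r$ the coordinates sum to $rt_0/(\rho-t_1)\le p$, so $x^{(r)}$ is a convex combination of $0$ and the $pe_a$.

If node $k+i+1$ is not in $T$, then $D_i=D_{i+1}\ge i+1$, and (\ref{eq:r2}) gives the next case. Otherwise $D_{i+1}=D_i+1$, and we put $y=(i+1)/(D_i+1)$. If $D_i=i$, then $y=1$ and (\ref{eq:r1}) gives the next case. If $D_i>i$, both rules apply. Since
\[
y\,\frac{i}{D_i}+(1-y)\,\frac{i+1}{D_i}=y,
\]
we get $x^{(i+1)}=y\,(x^{(i)},1)+(1-y)\,(\frac{i+1}{i}x^{(i)},0)\in\mathcal{K}_{i+1}$.

Hence $\mathbf{1}_T=x^{(\rho)}\in\mathcal{K}_\rho$. This vector is an extreme point of the unit cube, so it is itself a profile.
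\end{proof}

\subsection{A Frame for Every MSR Code}
In a general MSR code, the repair subspaces may be arranged differently in different helpers. However, any $k-1$ of them are arranged in the same way. We therefore let each stripe serve only $k-1$ failed nodes. The isomorphisms used below are of the kind used for sub-packetization bounds \cite{ag}.

\begin{lemma}\label{lem:seed}
Let $\C$ be a linear MSR code, $p=(k-1)/n$ and $l=\binom{n}{k-1}$. Then $\C^l$ has a frame with profiles $pe_1,\dots,pe_n$.
\end{lemma}
\begin{proof}
The letters $A,A'$ denote sets of $k-1$ nodes. Let $Q_A=V/W_A$. For $a\in A$, let $Q_{A,a}$ be the image of $\sum_{j\ne a}S_{j,a}$ in $Q_A$. For $j\notin A$, the quotient map $W_j\to Q_A$ is an isomorphism. By Lemma~\ref{lem:align} with $D=(A\setminus\{a\})\cup\{j\}$, it carries $S_{j,a}$ onto $Q_{A,a}$ for every $a\in A$.

If $|A\cup A'|=k$, each of the $r$ nodes $j\notin A\cup A'$ gives an isomorphism $Q_A\to W_j\to Q_{A'}$. We call it a \emph{transfer}. It carries $Q_{A,b}$ onto $Q_{A',b}$ for all $b\in A\cap A'$.

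For every $A$ and every node $j$, there is an isomorphism $Q_A\to W_j$ that carries $Q_{A,a}$ onto $S_{j,a}$ for all $a\in A\setminus\{j\}$. For $j\notin A$ we have seen this. For $j\in A$, first transfer to a set $A'$ that omits $j$.

Index the stripes by the sets $A$, and put
\[
X=\bigoplus_AQ_A,\qquad Y_a=\bigoplus_{A\ni a}Q_{A,a}.
\]
Let $\theta_j$ be the direct sum of the above isomorphisms, and list the schemes $(\{a\},Y_a)$. This scheme is the given repair of node $a$, run on the stripes $A\ni a$. Fix $a$. If $A\setminus\{a\}\subset A'$, an identity or a transfer from a copy of $Q_A$ to a copy of $Q_{A'}$, extended by zero, is $a$-admissible.

\emph{The map $\Psi_a$.} Send each summand $Q_A$ of $X^{m(1-p)}$ to a copy of some $Q_{A'}$ with $a\notin A'$ and $A\setminus\{a\}\subset A'$, by an identity or a transfer. For each $A$, use the allowed sets $A'$ equally often, which is possible for sufficiently divisible $m$. By symmetry, each $A'\not\ni a$ is used
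\[
m(1-p)\binom{n}{k-1}\Big/\binom{n-1}{k-1}=m
\]
times. So we can cover every summand of $X^m$ with $a\notin A'$. The other stripes are repaired, and (P2) holds.

\emph{The map $\Phi_a$.} Let $a\in A$ and $A\setminus\{a\}\subset A'$. We claim that there is an $a$-admissible map $Q_A^r\to Q_{A'}$ that is bijective on $Q_{A,a}^r$. If $a\notin A'$, add the $r$ transfers. They carry $Q_{A,a}$ onto the images of the $S_{j,a}$ with $j\notin A\cup A'$. These images span $Q_{A'}$, because $W_a\subset\sum_jS_{j,a}$, the space $W_a$ maps onto $Q_{A'}$, and the terms with $j\in A'$ vanish. The dimensions agree, so the claim holds. If $a\in A'$, then $A'=A$. In that case map to an allowed set that omits $a$, and transfer back.

Now assign to each summand $Q_{A'}$ of $X^{mp/r}$ a set $A\ni a$ with $A\setminus\{a\}\subset A'$, using the allowed sets equally often. By symmetry, each $A\ni a$ is used
\[
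\frac{mp}{r}\binom{n}{k-1}\Big/\binom{n-1}{k-2}=\frac mr
\]
times. Divide the $m$ copies of $Q_A$ in $X^m$ into groups of $r$, and map each group to its assigned summand as in the claim. Send the summands with $a\notin A$ to zero. Then (P1) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In general, combine Lemmas~\ref{lem:seed} and~\ref{lem:chain}. For a regular code, take $X$ and $\theta_j$ from (\ref{eq:pc}), with the schemes $(\{a\},X_a)$. By (\ref{eq:reg}) they have profiles $e_a$, with $m=r$ and $\Phi_a=\pi_a$, so Lemma~\ref{lem:chain} applies with $p=1$. For $\rho=r$, condition (\ref{eq:main}) allows at most one failure, and $\C$ is MSR.

Statement 1) is the case in which $T$ consists of the last $s$ nodes of $\C_{\rho+s}$, and minimality is (\ref{eq:cut}). Statement 2) follows from $r/p\ge1$.
\end{proof}

\begin{example}
The single parity code is regular with $r=1$, so (\ref{eq:main}) reads $t_0+t_1\le\rho$. A RAID-5 system can thus grow without end, with every correctable pattern good at every stage. No final length has to be fixed.
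\end{example}

\begin{example}
A $(14,10)$ Clay code with $d=13$ grows through MSR codes of lengths $15,16,17,\dots$, and from length $18$ on every double failure is good. For an arbitrary linear $(14,10)$ MSR code we may take $p=9/14$, and all lengths from $17$ on are MSR.
\end{example}

\section{Limits and Expansion of the Upgrade Mechanism}\label{sec:lim}

\subsection{Bad Failure Patterns}
In the next theorem the added nodes may be arbitrary functions of the file. Each survivor sends one fixed-length message, which is an arbitrary function of its content. Messages may have different lengths.

\begin{theorem}\label{thm:bad}
Let $2\le t<r$ and $k\ge t+2$. Over every sufficiently large prime field there are a regular $(k+r,k)$ MSR code $\C$ and a pattern $T$ of size $t$ with the following property. No upgrade of $\C$ with fewer than $tr$ parities repairs $T$ exactly at its cut-set bound (\ref{eq:cut}). In particular, $T$ is not good in any $\C^m$.
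\end{theorem}

The idea is to make the single repairs of the nodes in $T$ yield one common equation, so that they can hardly be used on the same stripe.

\begin{proof}
Let $T$ be the last $t$ nodes and $J=[n]\setminus T$, so that $|J|\ge r+2$.

\emph{Step 1: the code.} Put $\kappa=2^ttr$ and $L=(\kappa+1)^{t-1}$. For each nonempty $I\subset T$, take $\kappa^{t-|I|}$ basis vectors with \emph{label} $I$. Each $a\in T$ lies in the labels of $L$ of them, so there are at most $tL$ in all. Add vectors with the empty label to obtain a space $E$ of dimension $rL$. Let $E_a$ be spanned by the vectors whose label contains $a$.

Let $\mathcal{P}$ be the algebra of maps of $E$ that preserve all $E_a$. It is spanned by the matrix units that send a vector with label $I$ to one with label $I'\supset I$. For $b\in T$, fix a basis vector $v_b$ with label $\{b\}$, and put $y_b=(v_b,0,\dots,0)\in E^r$.

The parameters of the code are the following maps $E^r\to E$, which range over a vector space.
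\begin{itemize}
\item For $a\in T$, a map $\sigma_a$ with $\sigma_a(E_b^r)\subset E_b$ for $b\in T\setminus\{a\}$, and with $\sigma_ay_b$ the same for all $b\in T$.
\item For $j\in J$ and $u\in[r]$, a map $\sigma_{j,u}$ with all $r$ blocks in $\mathcal{P}$.
\end{itemize}
Let $X=\bigoplus_{z\in[r]^J}E$. On summand $z$, let $\pi_a=\sigma_a$ and $\pi_j=\sigma_{j,z_j}$. This use of digits follows \cite{yebarg}. Write $G=(\pi_1,\dots,\pi_r)$ and $\pi_jG^{-1}=(H_{j,1},\dots,H_{j,r})$. For $j\in J$ with $j\ge r+2$, and $l\in[r]$, define
\[
\Gamma_{j,l}=H_{r+1,1}H_{j,1}^{-1}H_{j,l}H_{r+1,l}^{-1}.
\]
These maps, the $H_{j,l}$ with $j\in J$, and the blocks of $G^{\pm1}$ lie in $\bigoplus_z\mathcal{P}$. We impose five Zariski-open conditions, and meet each instance separately over $\mathbb{Q}$.

(a) \emph{Any $r$ of the maps $\pi_j$ are jointly bijective on summand $z$.} Take distinct coordinate projections, and give the first one to a node of $J$. This is possible since $t<r$. The other projections kill all $y_b$, so they are allowed for nodes of $T$.

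(b) \emph{The maps $\sigma_{j,1},\dots,\sigma_{j,r}$ are jointly bijective.} Take the coordinate projections.

(c) \emph{The map $\sigma_a$ is bijective on $E_a^r$.} Send the basis vectors of $E_a^r$ with label $I\neq\{a\}$ to distinct vectors with label $I\setminus\{a\}$, which is possible since $\kappa\ge r$. Send all $y_b$ to the vector with label $T$. Send the remaining basis vectors of $E_a^r$ bijectively to the unused basis vectors of $E$, and all other basis vectors to zero.

(d) \emph{On summand $z$, the $\Gamma_{j,l}$ generate $\mathcal{P}$.} Let $\pi_1,\dots,\pi_r$ be the projections. Let all blocks of the other $\pi_j$, $j\in J$, be identities, except the second and third blocks of $\pi_{r+2}$. These two blocks then equal $\Gamma_{r+2,2}$ and $\Gamma_{r+2,3}$. Take for them a diagonal map with distinct entries and the sum of all matrix units of $\mathcal{P}$.

(e) \emph{For $z\ne z'$, some $\Gamma_{j,l}$ has coprime characteristic polynomials on summands $z$ and $z'$.} Take scalar blocks, so that on each summand the nodes of $J$ are points of $\mathbb{P}^{r-1}$. Choose them in general position, and let the two configurations differ in exactly one node $i$ with $z_i\neq z'_i$. The scalars $\Gamma_{j,l}$ are the coordinates of point $j$ with respect to the first $r+1$ points. If they all agreed, a projective map would fix at least $r+1$ points in general position and move point $i$, which is impossible.

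Choose an integer point that satisfies all conditions, and reduce it modulo a large prime. By (a), (\ref{eq:pc}) defines an MDS code. For $a\in T$ let $X_a=\bigoplus_zE_a$. For $j\in J$ let $X_j$ consist of the vectors whose components do not depend on $z_j$. Then (b) and (c) give (\ref{eq:reg}), so the code is regular. By (e), the algebra generated by the $\Gamma_{j,l}$ contains the projection onto each summand. By (d), it equals $\bigoplus_z\mathcal{P}$.

\emph{Step 2: the old helpers send linear messages.} Suppose that an upgrade with $\rho$ parities, on $m$ stripes, repairs $T$ at the cut-set bound. Put $N=m\alpha$ and $\beta=tN/\rho$. Take the file uniform and measure entropy in symbols. Let $c_j$ be the content of node $j$ and $M_j$ its message.

There are $k+\rho-t>\rho$ helpers. Given the contents of any $k-t$ of them, $c_T$ has entropy $tN$. So the entropies of any $\rho$ messages sum to at least $tN$. The average message length is $\beta$, so all these inequalities are tight, and each $M_j$ is uniform with length $\beta$. In particular, all fibres of all messages have the same size.

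The messages determine $c_T$ and have total length $tN+(k-t)\beta$. For any set $A$ of $k-t$ helpers, $(c_T,M_A)$ already has this entropy. So it determines all messages.

Take distinct $i,j\in J$, a set $A\subset J$ of size $k-t$ that contains them, and $l\in J\setminus A$. When the nodes of $T\cup A$ other than $i,j$ are zero, $c_l=P_1c_i+P_2c_j$ with $P_1,P_2$ invertible. For fibres $F_i$ of $M_i$ and $F_j$ of $M_j$, the set $P_1F_i+P_2F_j$ lies in one fibre of $M_l$, which has size $|F_i|$. Hence $P_1F_i$ is invariant under the group generated by $P_2(F_j-F_j)$. This group has at least $|F_j|=|F_i|$ elements, so $P_1F_i$ is one of its cosets. Keeping $F_j$ fixed, we see that the fibres of $M_i$ are the cosets of one subgroup. The field is prime, so $M_i$ is equivalent to a $\beta$-dimensional space $S_i\subset X^m$ of linear forms.

\emph{Step 3: the checks that are used.} The added nodes send $(\rho-r)\beta$ symbols. So the span of the old messages meets $W_T^m$ in dimension at least $tN-(\rho-r)\beta=r\beta$. By (\ref{eq:pc}), there is a subspace $R\subset(X^m)^r$ of dimension $r\beta$ such that $\pi_jR\subset S_j$ for $j\in J$, and $(\pi_a)_{a\in T}$ is injective on $R$.

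Comparing dimensions gives $GR=S_1\oplus\dots\oplus S_r$. For $j\in J$ with $j>r$, the $H_{j,l}$ are invertible by (a), so $S_j=H_{j,l}S_l$. Hence $S=S_{r+1}$ is invariant under all $\Gamma_{j,l}$, and so under $\bigoplus_z\mathcal{P}$. It follows that every $S_l$ equals $S$, and $R=S^r$. It also follows that
\[
S=\bigoplus_z\bigoplus_v\,v\otimes U_{z,I(v)} ,
\]
where $v$ runs over the basis of $E$ and $I(v)$ is its label. The subspaces $U_{z,I}\subset\F^m$ increase with $I$.

Suppose that vectors $u_b\in U_{z,\{b\}}$, $b\in T$, sum to zero. The element $\sum_by_b\otimes u_b$ of summand $z$ lies in $R$ and is killed by every $\pi_a$ with $a\in T$. So all $u_b$ are zero. Thus $\sum_b\dim U_{z,\{b\}}\le m$, and $U_{z,\emptyset}=0$ because $t\ge2$. Each summand of $S$ therefore has dimension at most
\[
m\big(\kappa^{t-1}+2^t\kappa^{t-2}\big)\le mL\Big(1+\frac1{tr}\Big).
\]
Each summand of $X^m$ has dimension $mrL$. Hence $t/\rho=\beta/N\le(1+\frac1{tr})/r$, which gives $\rho>tr-1$.
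\end{proof}

For regular codes this matches Theorem~\ref{thm:main} exactly. For general codes, $trn/(k-1)\le tr+1$ when $k>tr(r+1)$, so the two bounds then differ by at most one node.

\subsection{Which MDS Codes Can Be Upgraded}
\begin{theorem}\label{thm:char}
A linear MDS code has an upgrade that is a linear MSR code if and only if the following holds. For every node $a$ there are $m,b\ge1$ and $b$-dimensional subspaces $S_j\subset W_j^m$, $j\ne a$, with
\begin{equation}\label{eq:part}
\dim\Big(W_a^m\cap\sum_{j\ne a}S_j\Big)\ge rb .
\end{equation}
\end{theorem}
\begin{proof}
In an MSR upgrade with $\rho$ parities and node size $\rho b$, the added nodes send $(\rho-r)b$ symbols. So the messages of the old nodes satisfy (\ref{eq:part}).

Conversely, after grouping stripes we may assume $m=1$ for every $a$, with dimension $b_a$. Take $n$ stripes and $X=\bigoplus_{c\in[n]}Q_c$, where $\dim Q_c=\alpha$. Choose $Y_a\subset Q_a$ of dimension $b_a$. Let $\theta_j$ map $Q_a$ onto stripe $a$ of node $j$, and $Y_a$ onto the subspace given for $a$ if $j\neq a$. List the schemes $(\{a\},Y_a)$.

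A map is $a$-admissible if it kills or copies identically each summand $Q_c$ with $c\ne a$. It may be arbitrary on the copies of $Q_a$. Put $x=rb_a/(n\alpha)$, and let $u$ be sufficiently divisible. Then $Y_a^u$ and $X^{ux/r}$ have the same dimension, which gives $\Phi_a$. Let $\Psi_a$ include the summands $Q_c$, $c\ne a$, of $X^{u(1-x)}$ in $X^u$. The dimension left to be covered in (P2) is at most
\[
un\alpha-urb_a-u(1-x)(n-1)\alpha=u(1-x)\alpha,
\]
and the $u(1-x)$ copies of $Q_a$ can cover it. So $xe_a$ is a profile. Mix with $0$ by Lemma~\ref{lem:mix} to obtain a common value $p>0$. By Lemma~\ref{lem:chain}, $\C_\rho$ is MSR for all large $\rho$.
\end{proof}

\begin{example}
Let $\alpha=1$ and $r\ge2$, as for a Reed--Solomon code over $\F$. Write $S_j=W_j\otimes U_j$ with $U_j\subset\F^m$. In a basis formed by $k$ nodes, every other node has all coordinates nonzero. So (\ref{eq:part}) and Lemma~\ref{lem:align} force all $U_j$ to be equal, and then the left side of (\ref{eq:part}) is at most $b$. Such a code has no $\F$-linear MSR upgrade. This does not exclude schemes that are linear only over a subfield.
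\end{example}

\subsection{The Minimal Bandwidth Point}
An MBR code with $d=n-1$ helpers, each sending $\beta$ symbols, has $\alpha=d\beta$ and $B=k(2d-k+1)\beta/2$. The ratio $\alpha/B$ depends on $n$, and for this reason \cite{zhang} considers upgrades only at minimal storage. The ratio decreases with $n$, however, so the old nodes may release storage.

\begin{theorem}\label{thm:mbr}
Let $\C$ be a linear exact-repair MBR code with $d=n-1$. For some $m$ there is a linear exact-repair MBR code for the file of $\C^m$, with $n+1$ nodes and $n$ helpers, whose old nodes satisfy $W'_i\subset W_i^m$. The only traffic of the upgrade is one repair of the new node.
\end{theorem}
\begin{proof}
Add $k$ nodes to a sum one at a time. By repair, the dimension grows by at most $d\beta,(d-1)\beta,\dots,(d-k+1)\beta$. These numbers sum to $B$, so all are attained. Thus $W_i$ is the direct sum of the messages it receives, and $E_{ij}=W_i\cap W_j$ has dimension $\beta$. So $W_i=\bigoplus_{j\ne i}E_{ij}$, as in repair-by-transfer codes \cite{rbt}. As before, we may assume that the field is large.

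Take $m=2d-k+3$ and $\beta'=(m-2)\beta$. Call the copies of $E_{ij}$ in the last two stripes $E_{i\to j}$ and $E_{j\to i}$; a similar orientation occurs in \cite{shumhu}. Using an MDS code, choose $H_i\subset\bigoplus_jE_{i\to j}$ complementary to the sum of any $k-1$ summands. Put
\[
M_i=H_i\oplus\bigoplus_{j\ne i}E_{j\to i},\qquad W'_i=W_i^{m-2}\oplus M_i .
\]
Then $\dim M_i=\beta'$ and $\dim W'_i=n\beta'$. Among any $k$ old nodes, node $i$ obtains $k-1$ of the $E_{i\to j}$ from the others. So these nodes recover their former contents, and hence the file. Since $k\beta'=2B$, the space $V^2$ is the direct sum of any $k$ of the $M_i$.

Let $A$ be a set of $k-1$ old nodes. The quotient $V^m/W'_A$ has dimension
\[
(m-2)(d-k+1)\beta+\beta'=(d-k+2)\beta' .
\]
Each of the $d-k+2$ old nodes outside $A$ maps onto it. So generic $\beta'$-dimensional subspaces $N_i\subset W'_i$ span this quotient, for all $A$ at once. A generic $N_i$ is also a complement of $W_i^{m-2}$ in $W'_i$.

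The new node stores $\sum_iN_i$, and any $k$ nodes recover the file. The new node is repaired from the $N_i$. Old node $i$ is repaired from $N_i$ and the $E_{ij}^{m-2}$. Each message has size $\beta'$, and $mB=k(2n-k+1)\beta'/2$. So the new code is MBR with $n$ helpers.
\end{proof}

\section{Conclusion}\label{sec:con}
Optimal repair of one failure does not imply optimal repair of several. It does imply, for linear codes with $d=n-1$, that optimal concurrent repair can be reached by appending nodes, with minimal traffic and no change to stored data. For $2\le t<r$ and $k\ge t+2$, the worst-case number of parities needed is exactly $tr$ for regular codes. It is at most $tr+1$ for all linear MSR codes with $k>tr(r+1)$.

We have not determined whether the factor $n/(k-1)$ is needed at low rate, nor treated repair from fewer than all survivors. The number of stripes in our construction grows quickly with each added node, and the least possible growth remains open.

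\end{document}
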